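\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newcommand{\eqd}{\stackrel{d}{=}}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\centerline{\bf R\'ENYI-TYPE IDENTITIES THAT CHARACTERIZE EXPONENTIALITY,}
\centerline{\bf AND CONSISTENCY OF THE TESTS BASED ON THEM}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

We determine which of the R\'enyi-type identities for order statistics, used in testing exponentiality, are satisfied by the exponential law alone. In the testing problem one has $N$ independent positive observations with df $F$, and the hypothesis $H_0$ states that $F(x)=1-e^{-\lambda x}$ for some $\lambda>0$.

A standard way to build a test is to take two statistics that have the same law under $H_0$, form their $V$-empirical df's $H_N$ and $G_N$, and reject for large values of
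\begin{equation}\label{DN}
D_N=\sup_{t\ge0}|H_N(t)-G_N(t)|,
\end{equation}
see \cite{Jov}, \cite{Mil} and the survey \cite{Nik}. Volkova \cite{Vol} did this for the identity
$$\max(X_1,X_2,X_3)\eqd\max(X_1,X_2)+X_3/3,$$
and named consistency against every alternative as the advantage of $D_N$. Such consistency requires that the identity have no non-exponential solutions at all.

The available theorems give less. Arnold and Villase\~nor \cite{AV}, Yanev and Chakraborty \cite{YC13}, \cite{CY}, \cite{YC16}, Obradovi\'c \cite{Ob}, Milo\v sevi\'c and Obradovi\'c \cite{MO}, and most recently Aleksi\'c et al.\ \cite{ADMO} all compare Maclaurin coefficients, and so assume an analytic density. Whether this assumption can be weakened is posed as an open question in \cite{YC16}. We show that for some of the identities it can be dropped entirely and for others it cannot, and we find the exact boundary.

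Let $X_{k:n}$ be the $k$th smallest of $n$ independent copies of a positive rv $X$. Fix $2\le k\le n$ and put $m=n-k+1$. For exponential $X$ the R\'enyi representation \cite{Renyi} says that $X_{k:n}\eqd\sum_{i=m}^nX_i/i$. We group the terms of this sum in an arbitrary way. Split $\{m,\dots,n\}$ into $r\ge2$ blocks $B_1<\dots<B_r$ of consecutive integers. Let $k_j$ be the size of $B_j$ and $b_j$ its largest element. To the block $B_j$ attach
$$Z_j=X_{k_j:b_j},\qquad c_j=1.$$
If $B_j=\{i\}$ with $i\ge2$, we may instead choose
$$Z_j=X/i,\qquad c_j=1/i,$$
and then we call the block \emph{scaled}. The block $\{1\}$, for which $Z_1=X$, counts as unscaled. Taking $Z_1,\dots,Z_r$ independent, we get an identity
\begin{equation}\label{main}
X_{k:n}\eqd Z_1+\dots+Z_r
\end{equation}
that holds for all exponential laws. Write $h_l=1+\frac12+\dots+\frac1l$ and
$$\delta=\sum_{j=1}^r\big(k_jh_{k_j}-\ln c_j\big)-kh_k .$$
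If no block is scaled, then $\delta<0$. If some block is scaled, then $\delta\neq0$, because the logarithm of an integer greater than one is irrational.

\begin{theorem}\label{T1}
The identity \eqref{main} has a positive non-exponential solution if and only if one of the following conditions holds:

{\rm(I)} the first block is scaled;

{\rm(II)} $k<n$, the first block is unscaled, some other block is scaled, and $\delta<0$.

\noindent In these cases there are non-exponential solutions whose density is continuous on $(0,\infty)$ and bounded near zero. In all other cases \eqref{main} characterizes the exponential law among all df's with $F(0)=0$.
\end{theorem}

Table 1 lists the main special cases. The summands are independent, and $1\le s<k$.

\begin{table}[h]\centering
\caption{When the identity characterizes the exponential law.}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
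\hline
Identity & Studied in & Exact condition\\
\hline
$X_{n:n}\eqd X_{n-s:n-s}+\sum_{i=n-s+1}^nX_i/i$ & \cite{AV,YC13,CY,YC16} & always\\
$X_{k:n}\eqd X_{k-s:n-s}+X'_{s:n}$ & & always\\
$X_{k:n}\eqd\sum_{i=m}^nX_i/i$ & \cite{AR,Huang,Ob,MO} & $k=n$\\
$X_{k:n}\eqd\sum_{i=m}^{m+s-1}X_i/i+X_{k-s:n}$ & \cite{Ob,MO,ADMO} & $k=n$\\
$X_{k:n}\eqd X_{k-1:n-1}+X_n/n$ & \cite{Ob,MO} & $k=n$ or $h_{k-1}<\ln n$\\
\hline
\end{tabular}
\end{table}

Thus for large $n$ the last identity is a characterization for ranks $k$ up to about $0.56\,n$, fails to be one for higher ranks, and is one again for $k=n$. The first failure is the identity $X_{3:4}\eqd X_{2:3}+X_4/4$ of \cite{Ob}. It has solutions with $\ln P(X>x)\sim-\sqrt x$.

The third row has an older history. Ahsanullah and Rahman \cite{AR} obtained a characterization by assuming the identity for all $k$. Huang \cite{Huang} showed that two consecutive values of $k$ suffice and that one value in general does not (we follow the account in \cite{ADMO}). For $k=1$, which we have excluded, the identity reads $1-F(nx)=(1-F(x))^n$. Its log-periodic solutions are classical, and they suggested our construction in case (I).

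The proofs use no power series. We compare a solution with exponential laws by a maximum principle, in the spirit of the intensively monotone operators of Kakosyan, Klebanov and Melamed \cite{KKM}. The main work is to control an arbitrary solution at zero and at infinity. The counterexamples use two standard devices: monotone iteration between a subsolution and a supersolution, see \cite{Amann}, and Doeblin's minorization.

Sections 2--5 contain the uniqueness part of Theorem \ref{T1}, and Sections 6--7 the existence part. In Section 8 we deduce exactly when the test \eqref{DN} is consistent against all alternatives.

\section{Quantile form of the identity}

Let $\xi,\xi_1,\xi_2,\dots$ be independent standard exponential rv's. Every positive rv has the law of $q(\xi)$ for some non-decreasing $q:(0,\infty)\to(0,\infty)$. It is exponential exactly when
$$v(t)=q(t)/t$$
is constant. Let $W_1,\dots,W_r$ be independent, with $W_j\eqd\xi_{k_j:b_j}$ for an unscaled block and $W_j\eqd\xi$ for a scaled one. Put
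$$V_j=c_jW_j\eqd\sum_{i\in B_j}\xi_i/i,\qquad W=\sum_{j=1}^rV_j\eqd\xi_{k:n},\qquad R_0=W-V_1,$$
$$S_q=\sum_{j=1}^rc_jq(W_j),\qquad R_q=\sum_{j=2}^rc_jq(W_j).$$
Note that $W_j\le nW$. The identity \eqref{main} now reads $q(W)\eqd S_q$, and we call such a $q$ a \emph{solution}. Positive multiples of solutions are solutions. Since $q$ is monotone and $W$ has no atoms, every solution satisfies
\begin{equation}\label{basic}
P(S_q<y)\le P(W\le t)\le P(S_q\le y)\quad\text{whenever}\quad q(t-)\le y\le q(t+).
\end{equation}
The function $q(t-)/t$ is lower semicontinuous, and $q(t+)/t$ is upper semicontinuous.

The letters $c,C$ denote positive constants that may change from line to line. For non-empty $I\subset\{m,\dots,n\}$, the density $g_I$ of $\sum_{i\in I}\xi_i/i$ is a linear combination of the functions $e^{-it}$, $i\in I$, with non-zero coefficients. It is positive on $(0,\infty)$ and vanishes to order exactly $|I|-1$ at zero. Hence
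\begin{equation}\label{dens}
g_I(t)\asymp(t\wedge1)^{|I|-1}e^{-t\min I},\qquad |g_I'(t)|\le C\,\frac{g_I(t)}{t\wedge1},\qquad t>0.
\end{equation}
Let $p$ and $p_j$ be the densities of $W$ and $W_j$. Then
$$p(t)=m\binom nme^{-mt}(1-e^{-t})^{n-m}.$$
If the first block is unscaled, $p_1$ is given by the same formula with $b_1$ in place of $n$. In that case we put $\rho=\binom{b_1}m/\binom nm<1$, and we have
\begin{equation}\label{rho}
p_1\ge\rho p,\qquad\lim_{t\to\infty}\frac{p_1(t)}{p(t)}=\rho,\qquad Ee^{mR_0}=\prod_{i=b_1+1}^n\frac i{i-m}=\frac1\rho .
\end{equation}
In all cases $Ee^{\theta R_0}<\infty$ for $\theta<m+1$.

\section{Behaviour of solutions at infinity and at zero}

In Sections 3--5 the first block is unscaled and $q$ is a solution.

\begin{lem}\label{tail}
{\rm a)} If $\rho Ee^{mR_q}>1$, the value $\infty$ being allowed, then $\liminf_{t\to\infty}v(t)>1$.

{\rm b)} If $\rho Ee^{\theta R_q}<1$ for some $\theta>m$, then $\limsup_{t\to\infty}v(t)<1$.

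{\rm c)} For every $s>0$ we have $\inf_{t\ge s}v(t)>0$.
\end{lem}

\begin{proof}
a) By monotone convergence we can choose $\theta\in(0,m)$ and a rv $R'\le R_q$, with values in a finite set $\{0,\varepsilon,\dots,M\varepsilon\}$, such that $\rho Ee^{\theta R'}\ge1$. By \eqref{rho}, the function $\varphi(x)=P(q(W)>x)$ satisfies $\varphi(x)\ge\rho E\varphi(x-R')$ for all real $x$. That is,
$$\big(1-\rho P(R'=0)\big)\varphi(x)\ge\rho E[\varphi(x-R');\,R'>0].$$
The function $e^{-\theta x}$ satisfies the opposite inequality, and $\varphi=1$ on the negative half-line. Induction on $l$ gives $\varphi(l\varepsilon)\ge e^{-\theta(l+M)\varepsilon}$ for $l\ge-M$. So $\varphi(x)\ge ce^{-\theta x}$ for $x\ge0$. Since $\varphi(q(t))\le P(W>t)\le Ce^{-mt}$, we get $\theta q(t)\ge mt-C$.

b) Take $\rho'>\rho$ with $\rho'Ee^{\theta R_q}<1$, and let $\psi(x)=e^{\theta(x\wedge M)}$. We have $\psi(x+y)\le\psi(x)e^{\theta y}$ for $y\ge0$, and $p_1\le\rho'p$ outside a bounded interval. Hence
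$$E\psi(q(W))\le E\psi(q(W_1))\,Ee^{\theta R_q}\le\big(C+\rho'E\psi(q(W))\big)Ee^{\theta R_q},$$
with $C$ independent of $M$. Letting $M\to\infty$ we obtain $Ee^{\theta q(W)}<\infty$. So $e^{\theta q(t)}P(W>t)$ is bounded, and $\theta q(t)\le mt+C$.

c) Apply a) to a large multiple of $q$, and use that $q$ is positive and monotone.
\end{proof}

The next lemma says that a lower bound for $v$ on an interval near zero, long enough on the logarithmic scale, persists everywhere to the right of it.

\begin{lem}\label{prop}
For each $\varepsilon\in(0,1)$ there are $L>1$ and $s_0>0$ such that
$$(1+\varepsilon)\inf_{t\ge s}v(t)\ge\inf_{s\le t\le Ls}v(t),\qquad0<s\le s_0.$$
\end{lem}

\begin{proof}
Put $\ell=1+1/\varepsilon$. We take $L\ge4r\ell$ and $s_0\le1/(4r\ell)$, and adjust both below. The constants in this proof do not depend on $s,t,L$ or $q$.

Suppose that the inequality fails for some $s\le s_0$. By Lemma \ref{tail}c) we may assume that $\inf_{t\ge s}v(t)=1$, so that $v>1+\varepsilon$ on $[s,Ls]$. Then $q\ge q_0$, where
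$$q_0(w)=\begin{cases}0,&w<s,\\(1+\varepsilon)w,&s\le w\le\ell s,\\w,&w>\ell s.\end{cases}$$
The law of $c_jq_0(W_j)$ is the law of $V_j$ plus a signed measure $\nu_j$ on $[0,2\ell s]$. This measure has mass zero and total variation $O(s^{k_j})$. As $s\to0$, its first moment is asymptotic to a positive multiple of $\big(\varepsilon(\ell^{k_j+1}-1)-1\big)s^{k_j+1}$. Since $\varepsilon(\ell^2-1)>1$, for small $s_0$ we have
\begin{equation}\label{mom}
\int y\,\nu_j(dy)\ge cs^{k_j+1}.
\end{equation}

For non-empty $J\subset\{1,\dots,r\}$ let $\nu_J$ be the convolution of the $\nu_j$, $j\in J$, and let $k_J=\sum_{j\in J}k_j$. Let $F_J$ be the df of $\sum_{j\notin J}V_j$, and $f_J$ its density when $|J|<r$. Then
$$P(S_{q_0}\le t)-P(W\le t)=\sum_J\int F_J(t-y)\,\nu_J(dy).$$
Let $t\ge Ls$, so that $0\le y\le(t\wedge1)/2$ in every integral. The term with $|J|=r$ is zero. By Taylor's formula, \eqref{dens} and \eqref{mom}, the term with $J=\{j\}$ is at most
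$$-\Big(c-\frac{Cs}{t\wedge1}\Big)s^{k_j+1}f_{\{j\}}(t).$$
If $2\le|J|<r$, then $\nu_J$ has zero mass and zero first moment. By \eqref{dens}, for any $j\in J$ the corresponding term is at most
$$Cs^{k_J+2}\frac{f_J(t)}{t\wedge1}\le\frac{Cs}{t\wedge1}\,s^{k_j+1}f_{\{j\}}(t).$$
Now $s/(t\wedge1)\le\max(1/L,s_0)$. So for large $L$ and small $s_0$ the whole sum is negative, and $P(S_q\le t)<P(W\le t)$. By \eqref{basic}, $q(t-)>t$ for all $t\ge Ls$.

By \eqref{mom} we also have $\int e^{my}\nu_j(dy)>0$ for small $s_0$. Hence $Ee^{mR_q}>Ee^{mR_0}$, and Lemma \ref{tail}a) gives $\liminf_{t\to\infty}v(t)>1$. By lower semicontinuity, $\inf_{t\ge Ls}v(t)>1$. This contradicts $\inf_{t\ge s}v(t)=1$.
\end{proof}

\begin{lem}\label{zero}
The limit $v_0=\lim_{t\to0}v(t)$ exists and equals $\inf_{t>0}v(t)$.
\end{lem}

\begin{proof}
Let $v_0=\limsup_{t\to0}v(t)$. We must show that $v\ge v_0$ everywhere. Since $q$ is monotone, $v\ge v(s)/L$ on $[s,Ls]$. Lemma \ref{prop} with $\varepsilon=1/2$ therefore gives $v(s)\le2Lv(1)$ for small $s$, so $v_0<\infty$. If $v_0=0$ there is nothing to prove, so assume that $v_0=1$.

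Fix $\varepsilon\in(0,1)$, take $L$ from Lemma \ref{prop}, and let $0<\eta<\varepsilon/(24L)$. There are arbitrarily small $t$ such that
$$q(t)\ge(1-\eta)t,\qquad q(w)\le(1+\eta)w\quad\text{for }w\le2nt.$$
We claim that if $\eta$ is small enough, then $v\ge1-\varepsilon$ on $[t/(2L),t/2]$ for all such $t\le1$.

Suppose that $q(s)<(1-\varepsilon)s$ at a point $s$ of this interval. The event $\{S_q<q(t)\}$ contains $\{W<(1-2\eta)t\}$. It also contains the disjoint event
$$A=\{(1-\varepsilon/2)s\le W_1\le s,\ \ t<W<t+\varepsilon s/4\}.$$
Indeed, on $A$ we have $q(W_1)\le W_1-\varepsilon s/2$, and so $S_q<t-\varepsilon s/4+2\eta t<(1-\eta)t$. By \eqref{dens}, $P(A)\ge c(\varepsilon,L)t^k$, whereas $P((1-2\eta)t\le W\le t)\le C\eta t^k$. For small $\eta$ this gives $P(S_q<q(t))>P(W\le t)$, contrary to \eqref{basic}. The claim follows.

By Lemma \ref{prop}, $v\ge(1-\varepsilon)/(1+\varepsilon)$ on $[t/(2L),\infty)$ for arbitrarily small $t$. It remains to let $t\to0$ and then $\varepsilon\to0$.
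\end{proof}

\section{Identities for the maximum and identities without scaled blocks}

We first exclude heavy tails when $k=n$.

\begin{lem}\label{light}
If $k=n$, then $v$ is bounded on $[1,\infty)$.
\end{lem}

\begin{proof}
We begin by showing that all moments of $X$ are finite. Put $\bar F=1-F$, $d(x)=\bar F(x)-\bar F(2x)$, $S=\sum Z_j$ and $M=\max Z_j$. Let $j\ge2$. If $B_j$ is scaled, then $P(Z_j>x)\le\bar F(2x)$. Otherwise $Z_j$ is at most the second largest member of its sample, so $P(Z_j>x)\le C\bar F^2(x)$. In both cases $P(Z_j\le x)\ge F(x)+d(x)/2$ for large $x$. Also $P(Z_1\le x)=F^{b_1}(x)$, $b_1+r-1\le n$ and $P(S\le x)=F^n(x)$. Therefore, for large $x$,
$$P(M\le x<S)\ge F^{n-1}(x)\big(F(x)+d(x)/2\big)-F^n(x)\ge d(x)/4.$$
Integration with respect to $dx/x$ over $(y,\infty)$ gives, for large $y$,
$$\frac{\ln2}4\,\bar F(2y)\le\frac14\int_y^{2y}\bar F(x)\frac{dx}x\le E[\ln(S/M);\,S>y].$$
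On $\{S>y\}$ we have $M>y/r$. Always $\ln(S/M)\le\ln r$, and $\ln(S/M)\le r\varepsilon$ unless the second largest $Z_j$ exceeds $\varepsilon M$. Since the $Z_j$ are independent and $P(Z_j>x)\le n\bar F(x)$, we obtain
$$\bar F(2y)\le C\bar F(y/r)\big(\varepsilon+\bar F(\varepsilon y/r)\big)$$
for every $\varepsilon>0$, with $C$ independent of $\varepsilon$. Hence $\bar F$ decreases faster than any power.

Put $u_l=ES^l/l!$. Clearly $EZ_j^l\le ES^l$. For unscaled blocks, $p_j/p$ tends at infinity to $\rho$ if $j=1$ and to $0$ if $j\ge2$. For scaled blocks, $EZ_j^l\le2^{-l}EX_{n:n}^l=2^{-l}ES^l$. Hence $\sum_jEZ_j^l\le\frac{1+\rho}2ES^l+C^l$ for large $l$. The multinomial formula now gives, for a suitable $C$ and all $l\ge1$,
$$u_l\le C^l+C\sum u_{l_1}\cdots u_{l_r},$$
where the sum is over $l_1+\dots+l_r=l$ with all $0\le l_j<l$. Thus for $\theta\le1/(2C)$ the sums $U_l=\sum_{i=1}^lu_i\theta^i$ satisfy
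$$U_l\le2C\theta+C\big[(1+U_{l-1})^r-1-rU_{l-1}\big].$$
For small $\theta>0$ induction yields $U_l\le3C\theta$ for all $l$. So $Ee^{\theta q(W)}<\infty$, and as before $\theta q(t)\le t+C$.
\end{proof}

\begin{theorem}\label{T2}
If $k=n$, or if no block is scaled, then every solution is exponential.
\end{theorem}

\begin{proof}
Suppose that $v$ is not constant. We show that, after multiplying $q$ by a constant, there is $t>0$ with
\begin{equation}\label{touch}
v_0<1,\qquad q(t+)=t,\qquad q(s)\le s\quad\text{for }s\le\max_j t/c_j .
\end{equation}

If no block is scaled, use Lemma \ref{zero} to choose $t'$ with $v(t')>v_0$. The function $q(s+)/s$ attains its maximum on $(0,t']$ at some point $t$, and we normalize this maximum to be $1$.

If $k=n$, then $v$ is bounded by Lemmas \ref{zero} and \ref{light}. Normalize so that $\sup v=1$; then $v_0<1$. Now $R_q\le R_0$, with strict inequality on an event of positive probability. By \eqref{rho} and continuity, $\rho Ee^{\theta R_q}<1$ for some $\theta>m$. Lemma \ref{tail}b) gives $\limsup_{s\to\infty}v(s)<1$. So $q(s+)/s$ attains the value $1$, and \eqref{touch} holds again.

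Choose $s\in(0,t/2)$ and $\gamma\in(0,1)$ so that $v\le1-\gamma$ on $(0,2s]$. Consider the disjoint events
$$\{W<t\}\qquad\text{and}\qquad\{s\le W_1\le2s,\ \ t<W<t+\gamma s\}.$$
On both of them all $V_j<t$, so $q(W_j)\le W_j$. On the second one we have in addition $q(W_1)\le W_1-\gamma s$. So $S_q<t$ on both. The second event has positive probability, whence $P(S_q<q(t+))>P(W\le t)$. This contradicts \eqref{basic}.
\end{proof}

\section{Identities with $\delta>0$}

Here we compare a solution near zero with Weibull laws. For $0<a\le1$ put
$$\Omega_a=\Big\{w\in(0,\infty)^r:\ \sum_jc_jw_j^{1/a}\le1\Big\},$$
and let $\Omega_0=(0,1]^r$. Write $P_a(t)=P\big((W_1,\dots,W_r)\in t\Omega_a\big)$, so that $P_1(t)=P(W\le t)$.

\begin{lem}\label{weib}
Let $\delta>0$. There is $t_0>0$ such that for each $a\in[0,1)$ one can find $\gamma=\gamma(a)\in(0,1)$ with
$$P_a((1+\gamma)t)<P(W\le t),\qquad0<t\le t_0.$$
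\end{lem}

\begin{proof}
By Dirichlet's formula,
$$\kappa(a):=\int_{\Omega_a}\prod_jw_j^{k_j-1}\,dw=\frac1{\Gamma(1+ak)}\prod_j\frac{c_j^{-ak_j}\,\Gamma(1+ak_j)}{k_j},\qquad0\le a\le1.$$
Since $k_j=1$ whenever $c_j\ne1$, we have $(\ln\kappa)'(1)=\delta$. Let $\psi=\Gamma'/\Gamma$. The function
$$y\psi'(1+y)=\int_0^\infty\frac{s/y}{e^{s/y}-1}\,e^{-s}ds$$
increases in $y>0$. Hence
$$(\ln\kappa)''(a)=\sum_jk_j\big[k_j\psi'(1+ak_j)-k\psi'(1+ak)\big]\le0.$$
It follows that $\kappa(a)\le\kappa(1)e^{-\delta(1-a)}\le\kappa(1)-c(1-a)$.

The joint density of $W_1,\dots,W_r$ has the form $\chi(w)\prod_jw_j^{k_j-1}$, where $\chi$ is smooth and $\chi(0)>0$. All the sets $\Omega_a$ lie in $(0,n]^r$. The symmetric difference of $\Omega_a$ and $\Omega_1$ has volume $O(1-a)$, because $|w^{1/a}-w|\le C(1-a)$ for $0<w\le n$ and $a\ge1/2$. Consequently, uniformly in $a$,
$$P_a(t)-P_1(t)=t^k\big[\chi(0)(\kappa(a)-\kappa(1))+O(t(1-a))\big]\le-c(1-a)t^k$$
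for $t\le2t_0$, with $t_0$ independent of $a$. Finally, $P_1((1+\gamma)t)-P_1(t)\le C\gamma t^k$, so a small multiple of $1-a$ serves as $\gamma$.
\end{proof}

\begin{theorem}\label{T3}
If the first block is unscaled and $\delta>0$, then every solution is exponential.
\end{theorem}

\begin{proof}
By Lemma \ref{tail}c) we may assume that $\inf_{t\ge t_0}v(t)=1$. We first prove that $v\ge1$ everywhere. Put $t_1=2nt_0$, and call $\sigma\ge1$ \emph{admissible} if
$$q(s)\ge t_1(s/t_1)^\sigma,\qquad0<s\le t_1.$$
On $[t_0,t_1]$ this inequality holds for all $\sigma\ge1$.

Admissible numbers exist. Indeed, let $\gamma=\gamma(0)$ and $t\le t_0$. If $nq(t)<q((1+\gamma)t)$, then $S_q\le q(t)$ forces all $W_j<(1+\gamma)t$, which contradicts \eqref{basic} and Lemma \ref{weib}. So $q(t)\ge q((1+\gamma)t)/n$. By iteration $q(t)\ge ct^C$ on $(0,t_0]$, and all large $\sigma$ are admissible.

Let $\sigma$ be the least admissible number, and suppose that $\sigma>1$. Put $\gamma=\gamma(1/\sigma)$. We claim that for $y\le t_1$ and $\beta>0$
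$$q(s)\ge\beta s^\sigma\ \text{ on }(0,y]\quad\Longrightarrow\quad q(t)\ge(1+\gamma)\beta t^\sigma\ \text{ on }(0,y/(2n)].$$
Otherwise, for some $t\le y/(2n)$,
$$q(t)<\beta((1+\gamma)t)^\sigma\le\beta y^\sigma/n\le q(y)/n.$$
Then $S_q\le q(t)$ forces all $W_j<y$, and hence $\sum c_jW_j^\sigma\le((1+\gamma)t)^\sigma$. This again contradicts \eqref{basic} and Lemma \ref{weib}.

Iterating the claim, we get $q(s)\ge(1+\gamma)^lt_1(s/t_1)^\sigma$ for $s\le t_1(2n)^{-l}$ and $l\ge1$. So $\sigma-\varepsilon$ is admissible as soon as $\varepsilon\le\sigma-1$ and $(2n)^{2\varepsilon}\le1+\gamma$. This contradiction shows that $\sigma=1$. Thus $v\ge1$ everywhere, and $S_q\ge W$.

Suppose now that $v\not\equiv1$. Then $v>1$ on some interval, so $Ee^{mR_q}>Ee^{mR_0}$, and $\liminf_{t\to\infty}v(t)>1$ by Lemma \ref{tail}a). By lower semicontinuity there is a largest $t\ge t_0$ with $q(t-)=t$. By \eqref{basic}, $P(S_q\le t)\ge P(W\le t)$, and therefore
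\begin{equation}\label{null}
P(W\le t<S_q)=0.
\end{equation}
Since $\delta>0$, some block $B_j$ is scaled. If $q(s)>s$ for some $s<t/c_j$, then for small $\varepsilon>0$ we have $s+\varepsilon<t/c_j$ and $q(w)\ge w+\varepsilon$ on $[s,s+\varepsilon]$. The event $\{s\le W_j\le s+\varepsilon,\ t-c_j\varepsilon<W\le t\}$ has positive probability, contrary to \eqref{null}. So $q(s)=s$ for all $s<t/c_j$. As $c_j<1$, this contradicts the maximality of $t$.
\end{proof}

Theorems \ref{T2} and \ref{T3} cover all identities outside cases (I) and (II).

\section{Non-exponential solutions}

Let $\cal Q$ be the set of increasing homeomorphisms of $[0,\infty)$. For $q\in\cal Q$ the df of $S_q$ is continuous and strictly increasing on $[0,\infty)$. So the relation
$$P\big(S_q\le Tq(t)\big)=P(W\le t)$$
defines a function $Tq\in\cal Q$, and $(Tq)(W)\eqd S_q$. The operator $T$ preserves pointwise order, commutes with multiplication by positive constants, and fixes linear functions.

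Suppose that $q_-,q_+\in\cal Q$ satisfy
\begin{equation}\label{sub}
q_-\le q_+,\qquad Tq_-\ge q_-,\qquad Tq_+\le q_+.
\end{equation}
Then the iterates $T^lq_-$ increase to a function $q$ with $q_-\le q\le q_+$. Passing to the limit in $(T^{l+1}q_-)(W)\eqd S_{T^lq_-}$, we see that $q$ is a solution. Both constructions below are of this kind.

\begin{theorem}\label{T4}
In case {\rm(I)} there is a constant $K$ with the following property. Let $u$ be a function on $[0,\infty)$ with Lipschitz constant at most $1$ and $u(mt)=mu(t)$. Then for all small $\eta>0$ there is a solution $q$ with
$$|q(t)-t-\eta u(t)|\le K\eta,\qquad t>0.$$
\end{theorem}

Since $m^{-l}q(m^lt)\to t+\eta u(t)$, different $u$ give different solutions, and non-linear $u$ give non-exponential ones. An example is $u(t)=ct\sin(2\pi\ln t/\ln m)$.

\begin{proof}
Put $g(t)=t+\eta u(t)$. Note that $|u(t)|\le t$ and $c_1g(W_1)=g(V_1)$. Define
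$$q_+(t)=\min\{(1+\eta)t,\ g(t)+K\eta\},\qquad q_-(t)=\max\{(1-\eta)t,\ g(t)-K\eta\},$$
where $K\ge4$ and $K\eta\le1$. Then $q_-\le g\le q_+$. Since $T$ is monotone and fixes linear functions, the required inequality for $Tq_\pm$ holds at every $t$ where $q_\pm(t)=(1\pm\eta)t$. At the remaining points $q_\pm(t)=g(t)\pm K\eta$ and $t>K/2\ge2$.

As $c_1\le1/2$, we have
$$S_{q_+}\le g(V_1)+K\eta/2+(1+\eta)R_0,\qquad S_{q_-}\ge g(V_1)-K\eta/2+(1-\eta)R_0.$$
The difference quotients of $g$ lie in $[1-\eta,1+\eta]$. Hence
\begin{align*}
S_{q_+}>g(t)+K\eta&\ \Longrightarrow\ V_1+(1+3\eta)R_0>t+K\eta/4,\\
S_{q_-}\le g(t)-K\eta&\ \Longrightarrow\ V_1+(1-3\eta)R_0\le t-K\eta/4.
\end{align*}
Writing $\Psi(z,t)=P(V_1+(1+z)R_0>t)$, it is therefore enough to prove that
\begin{equation}\label{Psi}
\Psi(3\eta,t+K\eta/4)\le\Psi(0,t)\le\Psi(-3\eta,t-K\eta/4),\qquad t\ge2.
\end{equation}
The rv $V_1$ is exponential with rate $m$. So for $|z|\le1/(2m)$
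$$|\Psi(z,t)-\Psi(0,t)|\le|z|\,me^{-mt}E\big[R_0e^{(m+1/2)R_0}\big]=C|z|e^{-mt}.$$
On the other hand, $|\Psi(0,t\pm K\eta/4)-\Psi(0,t)|\ge cK\eta e^{-mt}$ for $t\ge2$, by \eqref{dens}. Here $c$ and $C$ do not depend on $K$ or $\eta$. So \eqref{Psi} holds if we fix a large $K$ and then take $\eta$ small. This proves \eqref{sub}.
\end{proof}

\begin{theorem}\label{T5}
In case {\rm(II)} let $\{i\}$ be the first scaled block, and put $\sigma=\ln i/\ln m>1$. For every small $\eta>0$ and all sufficiently small $\varepsilon>0$ there is a solution $q$ with
$$\frac t{1+\eta}\le q(t)\le t\quad\text{for }t\le4n,\qquad q(t)\sim\varepsilon t^\sigma\quad\text{as }t\to\infty.$$
In particular, $\ln P(X>x)\sim-(x/\varepsilon)^{1/\sigma}$.
\end{theorem}

\begin{proof}
\emph{Step 1: a supersolution near zero.} Let $\beta>1$, $q_0(t)=t+t^\beta$ and $\omega_j=V_j/W$. Then $S_{q_0}=W+W^\beta\Phi(\omega)$, where $\Phi(\omega)=\sum_jc_j^{1-\beta}\omega_j^\beta$ is bounded. As $t\to0$, the inequality $S_{q_0}\le q_0(t)$ is equivalent to
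$$W\le t+t^\beta\big(1-\Phi(\omega)+o(1)\big),$$
uniformly in $\omega$. The density of $(W,\omega)$ at $W=s$ is a constant times $s^{k-1}\prod_j\omega_j^{k_j-1}(1+O(s))$. Hence
$$P(S_{q_0}\le q_0(t))-P(W\le t)=ct^{k-1+\beta}\big(1-\varphi(\beta)+o(1)\big),$$
where $\varphi(\beta)$ is the mean of $\Phi$ under the Dirichlet law with parameters $k_1,\dots,k_r$. We have $\varphi(1)=1$ and
$$\varphi'(1)=\sum_j\frac{k_j}k\big(h_{k_j}-h_k-\ln c_j\big)=\frac\delta k<0.$$
Fix $\beta>1$ with $\varphi(\beta)<1$. Then $Tq_0\le q_0$ near zero. So for small $\eta$ the function
$$q_1(t)=\min\Big\{t,\ \frac{t+t^\beta}{1+\eta}\Big\}$$
satisfies $Tq_1\le q_1$ everywhere. It equals $t$ for $t\ge1$ and is less than $t$ near zero. By \eqref{rho},
\begin{equation}\label{gap}
\rho Ee^{mR_{q_1}}=1-2\gamma\quad\text{for some }\gamma>0.
\end{equation}

\emph{Step 2: a supersolution with a heavy tail.} Fix $\sigma'$ with $\max(1,\sigma-1)<\sigma'<\sigma$, and put
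$$Q_0(t)=t^\sigma+t^{\sigma'},\qquad Q(t)=\max\{t,\varepsilon Q_0(t)\},\qquad q_+=Q\circ q_1.$$
Let $Y_j=Q^{-1}(c_jq_+(W_j))$. The function $Q$ is convex with $Q(0)=0$, hence superadditive, and so
$$S_{q_+}=\sum_jQ(Y_j)\le Q\Big(\sum_jY_j\Big).$$
For an unscaled block $Y_j=q_1(W_j)$. For a scaled block $Y_j\to c_jq_1(W_j)$ as $\varepsilon\to0$, and
$$Y_j\le\max\{W_j/i,\ y(W_j)\},\qquad\text{where }y(w)=Q_0^{-1}(Q_0(w)/i).$$
Since $m^\sigma=i$, we have $Q_0(w/m)-Q_0(w)/i=cw^{\sigma'}$. The mean value theorem gives $y(w)\le w/m-cw^{1+\sigma'-\sigma}$ for $w\ge1$. Thus $Ee^{my(\xi)}<\infty$, and also $Ee^{m\xi/i}<\infty$. By dominated convergence and \eqref{gap},
$$\rho\prod_{j\ge2}Ee^{mY_j}\le1-\gamma$$
for small $\varepsilon$. Further, $Y_1\le W_1$, and $P(W_1>x)\le\binom{b_1}me^{-mx}$ for all real $x$. Therefore, for $t\ge1$,
$$P(S_{q_+}>q_+(t))\le P\Big(\sum_jY_j>t\Big)\le(1-\gamma)\binom nme^{-mt}.$$
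As $P(W>t)\sim\binom nme^{-mt}$, it follows that $Tq_+(t)\le q_+(t)$ for $t\ge t_2$, where $t_2\ge4$ does not depend on $\varepsilon$.

Take $\varepsilon$ so small that $Q(t)=t$ on $[0,nt_2]$, and let $t\le t_2$. Then $q_+(t)=q_1(t)$. On the event $\{S_{q_1}\le q_1(t)\}$ all $q_1(W_j)\le nt_2$, so that $S_{q_+}=S_{q_1}$. Hence
$$P(S_{q_+}\le q_+(t))\ge P(S_{q_1}\le q_1(t))\ge P(W\le t).$$
So $Tq_+\le q_+$ everywhere.

\emph{Step 3: a subsolution.} As $m\ge2$, we can fix $K\ge2$ with $e^{(m-1)K}\ge\binom nm$. Put
$$q_-(t)=\max\Big\{\frac t{1+\eta},\ \varepsilon(t-K)_+^\sigma\Big\}.$$
Then $q_-\le q_+$. Where the maximum is given by the linear term, $Tq_-\ge q_-$ by monotonicity. Elsewhere $t>K$, and keeping only the summand of the block $\{i\}$ we get
$$P(S_{q_-}>q_-(t))\ge P\big(\xi-K>m(t-K)\big)\ge\binom nme^{-mt}\ge P(W>t).$$
So \eqref{sub} holds. Both $q_-$ and $q_+$ have the two properties stated in the theorem, and hence so does the solution between them.
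\end{proof}

\section{Densities of the non-exponential solutions}

\begin{theorem}\label{T6}
If $\eta$ is small enough, the solutions constructed in Theorems \ref{T4} and \ref{T5} have densities that are continuous on $(0,\infty)$ and bounded near zero.
\end{theorem}

\begin{proof}
Put $x_*=\infty$ in case (I) and $x_*=1$ in case (II). Let $q\in\cal Q$, $q_-\le q\le q_+$, and $\Lambda=q^{-1}$. Then
\begin{equation}\label{close}
|q(t)-t|\le\eta t
\end{equation}
for all $t$ in case (I), and for $t\le4n$ in case (II). In case (I) we also have
\begin{equation}\label{close2}
|\Lambda-g^{-1}|\le2K\eta.
\end{equation}
The same bounds hold for $Tq$ and its inverse $\tilde\Lambda$.

Call $q$ \emph{regular} if $\Lambda$ is locally absolutely continuous on $(0,x_*)$ and $\lambda=\Lambda'$ satisfies $|\lambda-1|\le1/2$ there. The function $q_-$ is regular. In Steps 1 and 2 we show that $Tq$ is regular whenever $q$ is. The constants there do not depend on $q,x,\eta$ or $\varepsilon$.

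Put $w(z)=p_1(\Lambda(z/c_1))/c_1$. On $(0,x_*)$ the rv $S_q$ has the density
$$f(x)=\int_{[0,x)}\lambda\Big(\frac{x-y}{c_1}\Big)w(x-y)\,P(R_q\in dy).$$
Since $P(S_q\le x)=P(W\le\tilde\Lambda(x))$, the function $\tilde\Lambda$ is locally absolutely continuous there. Its derivative is $f(x)/p(\tau)$, where $\tau=\tilde\Lambda(x)=x(1+O(\eta))$. Let $I(x)$ denote the above integral with $\lambda$ replaced by $1$.

\emph{Step 1: $I(x)=p(\tau)(1+O(\eta))$.} In case (I) we have $w(z)=mP(c_1q(W_1)>z)$, and so
$$I(x)=m[P(S_q>x)-P(R_q>x)].$$
In the same way $p(\tau)=m[P(W>\tau)-P(R_0>\tau)]$. The first terms in the two brackets are equal. By \eqref{close} and \eqref{dens},
$$|I(x)-p(\tau)|\le mP(|R_0-x|\le C\eta x)\le C\eta x(x\wedge1)^{k-2}e^{-(m+1)(1-C\eta)x},$$
which is $O(\eta)p(\tau)$ for small $\eta$.

In case (II), for $y,z\le1$, \eqref{close} and \eqref{dens} give
$$w(z)=p_1(z)(1+O(\eta)),\qquad P(R_q\le y)=P(R_0\le y)+O(\eta y^{k-k_1}).$$
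The function $p_1$, extended by zero, has variation $O(x^{k_1-1})$ on $(-\infty,x]$. Integration by parts yields $Ep_1(x-R_q)=p(x)+O(\eta x^{k-1})$. As $p(x)\asymp x^{k-1}$ and $p(\tau)=p(x)(1+O(\eta))$, the assertion follows.

\emph{Step 2: minorization.} Let $x'=x\wedge1$ and $J=[x'/(2n),x'/n]$. By regularity, each $c_jq(W_j)$ has density at least $cz^{k_j-1}$ at points $z<1/n$. So $R_q$ has density at least $c(x')^{k-k_1-1}$ on $J$. Moreover,
$$w(x-y)\ge c(x')^{k_1-1}e^{-m\tau},\qquad y\in J.$$
In case (II) this follows from $x/2\le x-y\le1$. In case (I) it follows from $w(x-y)\ge me^{-\Lambda(mx)}$, because \eqref{close2} gives $\Lambda(mx)\le mg^{-1}(x)+C\le m\tau+C$.

By Step 1 and \eqref{dens}, $I(x)\le C(x')^{k-1}e^{-m\tau}$. So the probability measure $w(x-y)P(R_q\in dy)/I(x)$ on $[0,x)$ dominates $c_0$ times the uniform law on $J$, for some constant $c_0>0$.

The average of $\lambda((x-y)/c_1)$ over $y\in J$ is a difference quotient of $\Lambda$ over an interval of length at least $x'/(2n)$. It equals $1+O(\eta)$, by \eqref{close} when $x\le1$ and by \eqref{close2} when $x>1$. Hence $|f(x)/I(x)-1|\le(1-c_0)/2+C\eta$. Together with Step 1 this gives
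$$|\tilde\Lambda'(x)-1|\le(1-c_0)/2+C\eta\le1/2$$
for small $\eta$. So all the iterates $T^lq_-$ are regular.

\emph{Step 3: the limit.} From now on $q=\lim T^lq_-$. By what we have proved, the df $F$ of $q(\xi)$ is Lipschitz on $(-\infty,x_*)$. In case (II) we must go beyond $x_*=1$. For $0<z<1/2$ put
$$\Delta(x)=P(x<q(W)\le x+z),\qquad\Delta_1(x)=P(x<q(W_1)\le x+z).$$
For $x\le1/2$ we have $\Delta_1(x)\le Cz$. For $x>1/2$ we have $\Delta_1(x)\le C\Delta(x)$, since $q(1/2)\le1/2$ and $p_1\le Cp$ on $[1/2,\infty)$. Thus
$$\Delta(x)=E\Delta_1(x-R_q)\le Cz+CE\Delta(x-R_q).$$
As $R_q>0$, we can choose $\theta>0$ with $CEe^{-\theta R_q}\le1/2$. Since $\Delta(x)=0$ for $x\le-1$, the number $M=\sup_xe^{-\theta x}\Delta(x)$ is finite and satisfies $M\le Ce^\theta z+M/2$. So the df of $X_{k:n}$ is locally Lipschitz. This df is a polynomial in $F$ with positive derivative on $(0,1)$, and $0<F<1$ on $(0,\infty)$. Hence $F$ is locally Lipschitz on $(0,\infty)$.

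In both cases, then, $F$ has a density that is bounded on bounded intervals. The density of $Z_1+\dots+Z_r$ is a convolution of at least two such functions supported on $[0,\infty)$, so it is continuous. By \eqref{main}, $F$ is continuously differentiable on $(0,\infty)$.
\end{proof}

This completes the proof of Theorem \ref{T1}.

\section{Conditions of consistency of the statistic $D_N$}

Let $H_F$ and $G_F$ be the df's of the left and right sides of \eqref{main} when $X$ has df $F$. The $V$-empirical df's in \eqref{DN} are $H_N=H_{F_N}$ and $G_N=G_{F_N}$, where $F_N$ is the empirical df. Under $H_0$ the law of $D_N$ does not depend on the scale parameter. Fix $\alpha\in(0,1)$, let $d_N$ be the $(1-\alpha)$-quantile of this law, and reject $H_0$ when $D_N>d_N$.

\begin{theorem}\label{T7}
Outside cases {\rm(I)} and {\rm(II)} this test is consistent against every non-exponential df with $F(0)=0$. In cases {\rm(I)} and {\rm(II)} there are absolutely continuous alternatives against which its power has upper limit less than one, at every level $\alpha$.
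\end{theorem}

\begin{proof}
Both sides of \eqref{main} are monotone in each of the variables that they involve. Replacing $F$ by $F_N$ in one variable at a time, we get
\begin{equation}\label{lip}
\Big|D_N-\sup_t|H_F(t)-G_F(t)|\Big|\le C\sup_t|F_N(t)-F(t)|.
\end{equation}
By the Glivenko--Cantelli theorem $d_N\to0$, while $D_N$ has a positive limit whenever $F$ does not satisfy \eqref{main}. The first assertion now follows from Theorem \ref{T1}.

In cases (I) and (II) some block is scaled. Fix $t>0$ and consider, under $H_0$, the projection of the kernel of the $V$-statistic $H_N(t)-G_N(t)$ at a point $s$. Up to a positive factor and an additive constant, it is a signed sum of conditional probabilities that a side of \eqref{main} is at most $t$, given that one variable equals $s$. For $s>t$, the terms coming from order statistics do not depend on $s$. The terms coming from scaled blocks all have the same sign, and their probabilities decrease strictly for $s\in(t,2t)$. So the kernel is non-degenerate. By Hoeffding's theorem \cite{Hoeffding}, $\sqrt N(H_N(t)-G_N(t))$ has a non-degenerate normal limit. Hence $d_N\ge c/\sqrt N$ for large $N$.

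Now let $F$ be a non-exponential solution from Theorem \ref{T6}. By \eqref{lip},
$$P_F(D_N\le d_N)\ge P_F\Big(\sqrt N\sup_t|F_N(t)-F(t)|\le c/C\Big),$$
and the right side has a positive limit by Kolmogorov's theorem.
\end{proof}

The Kolmogorov-type tests of \cite{Vol}, \cite{Jov} and \cite{Mil} all have $k=n$, so they are consistent against every alternative on $(0,\infty)$. The analogous tests based on $X_{2:3}\eqd X_1/2+X_2/3$ or on $X_{3:4}\eqd X_{2:3}+X_4/4$ are not.

\end{document}
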